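# Planning Mixed Open-loop and Closed-loop Control for a Fixed Number of States in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that pays for sensing must choose among open-loop action sequences whose number is exponential in the horizon $H=1/(1-\gamma)$. We give a pruning rule that reduces this search to a size polylogarithmic in $H$ when the model is known and the number of states $S$ is fixed. For a perfect sensor, and with no assumption on the dynamics, it finds a policy of cost at most $(1+\varepsilon)V+\delta$, where $V$ is the optimal cost. The running time is a fixed polynomial in the input length times $(\log(SH/\varepsilon\delta))^{O(S^2)}\varepsilon^{-O(S)}$. Under the exponential time hypothesis, both exponents are of optimal order for approximating $V$. The algorithm also handles noisy sensors, provided that they distinguish every pair of states by a fixed margin or that one use costs a fixed fraction of $H$.

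## 1 Introduction

When feedback is expensive, a good controller acts blindly for a while and then looks. Hansen, Barto, and Zilberstein (1996) modeled this with a tree of memory states, one node for each action sequence taken since the last observation. They identified the growth of this tree as the main obstacle and introduced a rule, based on the value of perfect information, for cutting off branches. Their theorem says that the rule preserves convergence to an optimal policy. It does not bound the number of branches that survive. They also asked whether similar pruning could work with imperfect sensors.

Later work gives heuristics (Krale, Simão, & Jansen, 2023) and statistical guarantees (Nam, Fleming, & Brunskill, 2021; Ryabchenko & Mou, 2025). For planning, Kapoor and Nair (2025) bound the error of truncating the tree, but the truncated tree is still exponential in its depth. Discretizing beliefs gives error $\varepsilon H$ with $(SH/\varepsilon)^{O(S)}$ grid points (Lovejoy, 1991; Even-Dar, Kakade, & Mansour, 2005). Even for fixed $S$, this is exponential in the number of digits of the discount factor. Golowich, Moitra, and Rohatgi (2022) obtain a much better dependence on $S$, but they require an informative observation at every step, and their running time is at least linear in the horizon.

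In this paper we show that the factor $H^{O(S)}$ can be replaced by $(\log H)^{O(S^2)}$. Thus, for a fixed number of states and a perfect sensor, a known model can be solved approximately in time polynomial in its length in bits, $1/\varepsilon$, and $\log(1/\delta)$. This includes MDPs that are never observed. The policy may contain open-loop sequences far longer than the running time, so it is returned as a short program. We extend the result to two classes of noisy sensors. Under the exponential time hypothesis, we also prove that the exponent $S^2$ of $\log H$ and the exponent $S$ of $1/\varepsilon$ cannot be improved in order.

Several ingredients have earlier sources. Keeping the plans that win at test points is the idea of point-based planning (Pineau, Gordon, & Thrun, 2003). Combining sensor readings one at a time is incremental pruning (Cassandra, Littman, & Zhang, 1997). Lemma 2 is a version, for arbitrary transition probabilities and relative error, of bounds on the coin problem for narrow branching programs (Brody & Verbin, 2010; Steinke, Vadhan, & Wan, 2014). The small steps in Lemma 5 resemble conservative policy iteration (Kakade & Langford, 2002), although here they occur only in the proof.

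## 2 Planning with sensing costs

The core MDP has a set $X$ of $S\ge2$ states, finitely many control actions, transition probabilities $p(x,a,y)$, and costs $r(x,a)\in[0,1]$. The discount factor is $\gamma=1-1/H$, with $H\ge2$. The initial state $x_0$ is known.

The sensing action, or *look*, takes no time, leaves the state unchanged, and costs $c\in[0,H]$. In state $x$ it returns reading $j\in\{1,\dots,R\}$ with probability $\phi(x,j)$, independently each time. A policy chooses actions from past actions and readings, and takes only finitely many looks in a row. A cost incurred after $t$ control actions is weighted by $\gamma^t$. Let $V(x)$ be the infimum of expected discounted cost from a known state $x$, and put $V=V(x_0)$.

Acting blindly forever costs at most $H$. Hence at $c=H$ looking never helps, and this case is the unobservable MDP.

We measure the difficulty of the sensor by
$$\nu=\min\{1/\sigma,\ H/c\},\qquad \sigma=\min_{x\ne y}\tfrac12\sum_j|\phi(x,j)-\phi(y,j)|,$$
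and assume $\nu<\infty$. A perfect sensor has $R=S$ and $\nu=1$. All data are rational numbers written in binary, and $|I|$ denotes their total length.

Fix $\varepsilon,\delta\in(0,1/2]$ and a sufficiently large absolute constant $C$. Set
$$\Lambda=\lceil\log_2(HSR\nu/\varepsilon\delta)\rceil,\qquad n=\lceil C\nu^2\Lambda\rceil,\qquad q=\lceil4n/\varepsilon\rceil,\qquad m=n+q,$$
and let $\ell=2^h$ be the least power of two that is at least $CH\Lambda$.

**Definition:** *A* segment *is an open-loop sequence of at most $\ell$ control actions. A* round *is a decision tree that alternates segments and looks, has at most $m$ looks on any branch, and branches only on its own readings. A* plan *is a fixed list of $\ell$ rounds. Its cost $J$ is its expected discounted cost from $x_0$, including a final charge of $H$ when the list is exhausted.*

Executing a plan and then repeating any action forever is a policy of cost at most $J$. No execution of a plan costs more than
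$$\Gamma=\ell\big((m+1)\ell+mH\big)+H.$$
A plan forgets all readings between rounds, but little is lost by this.

**Lemma 1:** *Some plan has $J\le(1+\varepsilon/4)V+\delta/4$.*

All proofs are in the appendix. To search among plans, we represent their parts by stochastic matrices. Add two absorbing states, *end* and *fail*, so that there are $s=S+2$ states. Let $G=\lceil8\Gamma/\varepsilon\rceil$.

- The matrix $M_a$ sends $x\in X$ to *fail* with probability $r(x,a)/G$. Otherwise it moves to *end* with probability $1-\gamma$ and according to $p$ with probability $\gamma$.
- The matrix $K$ charges for a look. It sends $x\in X$ to *fail* with probability $c/G$ and otherwise leaves it in place.
- The diagonal matrix $D_j$ has entries $\phi(x,j)/\sum_{j'\ge j}\phi(x,j')$, taken as zero where undefined. Given that the reading is at least $j$, the matrix $D_jT+(\mathrm{Id}-D_j)T'$ describes doing $T$ on reading $j$ and $T'$ otherwise.

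Let $f$ be the column vector that is $1$ at *fail*, $0$ at *end*, and $H/G$ on $X$. A plan with matrix $P$ has *loss* $F=(Pf)(x_0)$. Regard discounting as random termination. An execution with charges $c_1,c_2,\dots$ of total $Y\le\Gamma$ contributes $1-\prod_i(1-c_i/G)$ to the loss, and this lies between $(1-Y/G)Y/G$ and $Y/G$. Therefore
$$(1-\varepsilon/8)J\le GF\le J.\tag{1}$$

## 3 Limiting Search

Long sequences can be built by repeated doubling, with pruning after each step. The difficulty is that a short sequence may be used about $H$ times. An action that reaches a goal with probability $H^{-1/2}$ is almost indistinguishable from doing nothing, yet repeating it reaches the goal almost surely. A rule with a coarse additive tolerance could discard it. Our rule therefore compares only matrices whose entries have the same orders of magnitude.

The rule has two parameters, $\tau=2^{-L}$ and a power of two $\eta\le1/2$. Let $\mathbb G$ consist of zero and the numbers in $[\tau,1]$ with at most $1+\log_2(1/\eta)$ significant binary digits. A *test* is a pair $(b,v)$, where $b\in\mathbb G^s$ is a row vector and $v$ is a column vector whose least entry is zero and whose consecutive sorted entries differ by elements of $\mathbb G$. Two matrices are in the same *class* if, in each position, their entries are both zero or lie in the same interval $[2^{-i},2^{1-i})$.

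**Pruning rule:** *Given a finite set of stochastic matrices, round each to a stochastic matrix whose entries are multiples of $\tau$, moving at most $s\tau$ of the mass in each row. For each nonempty class and each test $(b,v)$, keep one matrix of that class that minimizes $bMv$. Discard all others.*

The number of survivors is at most
$$(L+2)^{s^2}\,s!\,(L/\eta+2)^{2s}.\tag{2}$$
The $s^2$ matrix entries are resolved only to a factor of two. The fine precision $\eta$ is needed only for the $2s$ coordinates of a test.

The algorithm has three stages. An operation on sets of matrices ranges over all choices of their members, and each matrix is stored with the instruction that produced it.

1. *Segments.* Put $\mathcal W_0=\mathrm{prune}(\{\mathrm{Id}\}\cup\{M_a\}_a)$ and $\mathcal W_{i+1}=\mathrm{prune}(\mathcal W_i\mathcal W_i)$ for $i<h$. Write $\mathcal W=\mathcal W_h$.
2. *Rounds.* Put $\mathcal T_0=\mathcal W$. For each $i<m$, put $\mathcal U_R=\mathcal T_i$ and compute
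$$\mathcal U_j=\mathrm{prune}\big(D_j\mathcal T_i+(\mathrm{Id}-D_j)\,\mathcal U_{j+1}\big)\quad(j=R-1,\dots,1),$$
$$\mathcal T_{i+1}=\mathrm{prune}(\mathcal W\cup\mathcal WK\mathcal U_1).$$
3. *Plans.* Put $\mathcal P_0=\mathcal T_m$ and $\mathcal P_{i+1}=\mathrm{prune}(\mathcal P_i\mathcal P_i)$ for $i<h$. Return the member of $\mathcal P_h$ of least loss.

Without pruning, these stages would generate exactly the plans. There are $Q=2h+1+mR$ pruning steps. We take $L=C'\Lambda$ for a sufficiently large absolute integer $C'$, put $B=(12L)^{s-1}$, and let $\eta$ be the largest power of two with
$$8\eta(m+1)B^2LQ\le\varepsilon/8.\tag{3}$$

**Theorem 1:** *For every model with $\nu<\infty$ and all $\varepsilon,\delta\in(0,1/2]$, the algorithm yields a policy and a number $\hat V$ such that*
$$V\le\text{cost of the policy}\le\hat V\le(1+\varepsilon)V+\delta.$$
*Its running time in bit operations, and hence the length of the program describing the policy, is at most*
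$$|I|^{O(1)}\,\Lambda^{O(S^2)}\,(R\nu/\varepsilon)^{O(S)},$$
*with absolute implied constants. For a perfect sensor this is $|I|^{O(1)}\Lambda^{O(S^2)}\varepsilon^{-O(S)}$.*

The rule works because replacing a piece of a plan by a survivor costs only about $\eta$ times the amount by which chance moves the expected final loss inside that piece. In a system with few states, these movements add up to a polylogarithmic multiple of the loss, even when the number of pieces is polynomial in $H$.

## 4 Example

We describe a family of problems that requires exponents of this size. Apart from $S,H,c,V,\varepsilon,\delta$ and $|I|$, the symbols here and in the proof of Theorem 2 are local.

Take a formula with $n$ variables and at most $n$ clauses of three literals. A *solution* is an assignment that makes exactly one literal true in each clause. The exponential time hypothesis (ETH) implies that, for some $\alpha>0$, the existence of a solution cannot be decided in time $O(2^{\alpha n})$. This follows from sparsification (Impagliazzo, Paturi, & Zane, 2001) and the linear-size reduction of Schaefer (1978).

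Fix $k\ge2$. Divide the variables into $k$ groups and the clauses into $k$ blocks, each of size at most $\lceil n/k\rceil$. A *letter* $a$ names a group $i$ and assigns its variables. Number the clauses of block $j$ by $e=0,1,\dots$, and put
$$w_j(a)=\sum_e4^e\big(\#\{\text{literals of clause $e$ made true by $a$}\}-\mathbf 1[i=1]\big).$$
Then $|w_j(a)|\le U=4^{\lceil n/k\rceil}$. By uniqueness of base-four expansions, letters $a_1,\dots,a_k$ for groups $1,\dots,k$ form a solution exactly when $\sum_iw_j(a_i)=0$ for every $j$.

A probabilistic automaton with $O(k)$ states, the *tester*, chooses uniformly among $k+1$ checks.

- Check $0$ accepts with probability $1/2$ if the word has one letter from each group, in order. Otherwise it rejects.
- Check $j\ge1$ keeps two independent signs, initially fair. On a letter $a$ from group $i$, each sign independently is redrawn with probability $1/i$, with mean $w_j(a)/U$. The check accepts if the final signs differ.

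The two signs always have a common mean $\mu$, so check $j$ accepts with probability $(1-\mu^2)/2$. On a word of the correct form, $\mu=\sum_iw_j(a_i)/kU$. Thus the tester accepts a solution with probability $1/2$, and every other word with probability at most $1/2-\omega$, where
$$\omega=\frac1{2(k+1)k^2U^2}.$$

The MDP invites the controller to amplify this gap with AND and OR gates, as in Valiant (1984) and Brody and Verbin (2010). The first action draws a hidden fair bit $\beta$ and sets a register $z\in\{-d,\dots,d\}$ to zero, where $d=2k+2$. The actions are the letters, two brackets, four register operations, and *stop*. The state records whether a bracket is open. While one is open, only letters and the closing bracket have an effect. At other times, only the remaining actions do.

- If $z=0$, a bracketed word sets $z$ to $+1$ or $-1$. When $\beta=1$, the word is fed to a fresh tester, and acceptance gives $+1$. When $\beta=0$, the result is $+1$ with probability $1/2-\omega$. If $z\ne0$, a bracketed word does nothing.
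- The action $\uparrow$ moves $z$ one step away from zero if $0<|z|<d$. The action $\downarrow$ moves it one step toward zero if $|z|\ge2$.
- The action $\oplus$ sends $1$ to $0$, and $\ominus$ sends $-1$ to $0$. Other values stay fixed.
- *Stop* leads to an absorbing goal if $\mathbf 1[z>0]=\beta$, and to an absorbing trap otherwise.

Every step outside the goal costs $1$, and steps in the goal cost $0$. The sensor is perfect and $c=H$. The tester is stored only when $z=0$, so $S=\Theta(k)$.

**Theorem 2:** *Assume ETH, and let $g$ be any function. Even for a perfect sensor with $c=H$ and $\delta=1/2$, no algorithm computes a number in $[V,(1+\varepsilon)V+\delta]$*

*(a) for $\varepsilon=1/2$ in time $g(S)\,|I|^{O(1)}(\log H)^{o(S^2)}$, or*

*(b) for all $\varepsilon\in(0,1/2]$ in time $g(S)\,|I|^{O(1)}(\log(H/\varepsilon))^{g(S)}\varepsilon^{-o(S)}$.*

One factor of $S$ in (a) comes from the number of checks. The other comes from the depth to which gates can be nested.

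## 5 Conclusion

For a known model with a fixed number of states and a perfect sensor, approximate planning need examine only polylogarithmically many open-loop sequences. Under ETH, the best possible exponents in the running time are $\Theta(S^2)$ for $\log H$ and $\Theta(S)$ for $1/\varepsilon$. The bound improves on belief grids when the horizon is long relative to the number of states, and we make no claim about its practical constants.

The same rule works for noisy sensors at a price of $(R\nu)^{O(S)}$. This leaves out sensors that are both cheap and nearly unable to distinguish some pair of states. Whether those admit planning in time polylogarithmic in $H$ is not settled here.

## References

Brody, J. & Verbin, E. (2010) The coin problem, and pseudorandomness for branching programs. In Proc. 51st FOCS.

Cassandra, A.; Littman, M.L.; & Zhang, N.L. (1997) Incremental pruning: A simple, fast, exact method for partially observable Markov decision processes. In Proc. 13th UAI.

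Even-Dar, E.; Kakade, S.M.; & Mansour, Y. (2005) Planning in POMDPs using multiplicity automata. In Proc. 21st UAI.

Golowich, N.; Moitra, A.; & Rohatgi, D. (2022) Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735.

Hansen, E.A.; Barto, A.G.; & Zilberstein, S. (1996) Reinforcement learning for mixed open-loop and closed-loop control. In Advances in Neural Information Processing Systems 9.

Impagliazzo, R.; Paturi, R.; & Zane, F. (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63:512-530.

Kakade, S. & Langford, J. (2002) Approximately optimal approximate reinforcement learning. In Proc. 19th ICML.

Kapoor, V. & Nair, J. (2025) MDPs with a state sensing cost. arXiv:2505.03280.

Krale, M.; Simão, T.D.; & Jansen, N. (2023) Act-then-measure: Reinforcement learning for partially observable environments with active measuring. In Proc. 33rd ICAPS.

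Lovejoy, W.S. (1991) Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39:162-175.

Nam, H.A.; Fleming, S.; & Brunskill, E. (2021) Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. In Advances in Neural Information Processing Systems 34.

Pineau, J.; Gordon, G.; & Thrun, S. (2003) Point-based value iteration: An anytime algorithm for POMDPs. In Proc. 18th IJCAI.

Ryabchenko, A. & Mou, W. (2025) Reinforcement learning with action-triggered observations. arXiv:2510.02149.

Schaefer, T.J. (1978) The complexity of satisfiability problems. In Proc. 10th STOC.

Steinke, T.; Vadhan, S.; & Wan, A. (2014) Pseudorandomness and Fourier growth bounds for width 3 branching programs. arXiv:1405.7028.

Valiant, L.G. (1984) Short monotone formulae for the majority function. *Journal of Algorithms* 5:363-366.

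## Appendix

**Proof of Lemma 1:** Since $\ell\Gamma S/\delta\le(C2^\Lambda)^{O(1)}$, a large enough $C$ gives
$$Se^{-n/2\nu^2}\le\frac{\delta}{16\ell\Gamma},\qquad\gamma^\ell\le\frac\delta{16\Gamma},\qquad2^{-\lfloor m/\lceil2\nu\rceil\rfloor}\le\frac\delta{16H}.$$

*Suppose $\nu=1/\sigma$.* For each $x$, choose a deterministic policy $\pi_x$ of cost at most $V(x)+\delta/16\ell$ from $x$. We may assume that it begins with a control action. Initial readings from a known state are only a source of randomness, so they can be fixed at their best outcome and omitted.

Each round takes $n$ looks and computes a maximum likelihood estimate $\hat x$ of the state. It then runs $\pi_{\hat x}$ until that policy has taken $q$ looks or $\ell$ control actions. The first round omits the estimate and uses $x_0$.

In state $x$, another state $y$ has at least as large a likelihood with probability at most $\big(\sum_j\sqrt{\phi(x,j)\phi(y,j)}\big)^n\le(1-\sigma^2)^{n/2}$. Hence replacing every estimate by the true state, while still paying for it, changes $J$ by at most $\delta/16$. We analyze this idealized run.

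Let $x_i$ be the state and $T_i$ the number of control actions taken when round $i$ ends, with $T_0=0$. Let $Y_i$ be the cost, discounted to time zero, of running $\pi_{x_{i-1}}$ in round $i$. Had that policy continued, its remaining cost given $x_i$ would be at least $V(x_i)$. This is the perfect information bound of Hansen, Barto, and Zilberstein, and it gives
$$E\big[Y_i+\gamma^{T_i}V(x_i)\big]\le E\big[\gamma^{T_{i-1}}V(x_{i-1})\big]+\delta/16\ell.$$
Summing, $\sum_iEY_i\le V+\delta/16$.

If round $i$ ends because the policy has taken $q$ looks, the next estimate costs at most $(n/q)Y_i\le\varepsilon Y_i/4$. All other estimates, and the final charge, come after at least $\ell$ control actions. Together they cost at most $\gamma^\ell\Gamma\le\delta/16$. This proves the first case.

*Suppose $\nu=H/c$.* Take a deterministic policy of cost at most $V+\delta/16$. Make it stop sensing permanently at the first history from which its expected remaining cost exceeds $H$. This does not increase its cost. Regarding discounting as termination, the expected number of further looks from every history is now at most $\nu$. Repeated use of Markov's inequality shows that it takes $m$ looks with probability at most $2^{-\lfloor m/\lceil2\nu\rceil\rfloor}$.

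Let the first round be this policy, cut off after $m$ looks or $\ell$ control actions, and let the other rounds be empty. The final charge adds at most $\delta/8$. $\square$

We prove Theorem 1 through four more lemmas. By taking $C'$ large, we may assume $L\ge3$ and $3\ell\tau\le1$.

For a Markov chain $\xi_0,\dots,\xi_T$ with kernels $P_1,\dots,P_T$ and functions $v_t$ with values in $[0,1]$, define the *variation*
$$\mathrm{var}(v)=E\sum_{t=1}^T|v_t(\xi_t)-v_{t-1}(\xi_{t-1})|.$$
Call $v$ *harmonic* if $v_{t-1}=P_tv_t$ for all $t$, and *superharmonic* if $v_{t-1}\ge P_tv_t$ for all $t$.

**Lemma 2:** *Suppose the chain has at most $s$ states at each time, $T\le1/\tau$, and $v$ is harmonic with mean $\mu=Ev_0(\xi_0)$. Then $\mathrm{var}(v)\le B\mu+\tau^2$.*

**Proof:** Let $U_k$ be the supremum of the variation of superharmonic functions, over chains of length at most $1/\tau$ with at most $k$ states at each time. Clearly $U_1\le1$. We first show that a harmonic $v$ on at most $k\ge2$ states satisfies
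$$\mathrm{var}(v)\le(2+8LU_{k-1})\mu+\tau^2.\tag{4}$$

Put $u_t=v_t-\min v_t$ and $d_t=\min v_{t-1}-\min v_t\ge0$. Then $P_tu_t=u_{t-1}+d_t$, and the set $Y_t=\{u_t>0\}$ has at most $k-1$ elements. The increments of $v$ have mean zero and are no larger than those of $u$. Therefore
$$\mathrm{var}(v)\le2W,\qquad W=E\sum_t\big(u_t(\xi_t)-u_{t-1}(\xi_{t-1})\big)^+.$$

Define
$$\tilde P_t(x,y)=P_t(x,y)u_t(y)/(P_tu_t)(x),$$
with a zero row when the denominator vanishes. This is a stochastic kernel from $Y_{t-1}$ to $Y_t$. Let $b_t$ be the law of $\xi_t$ and put $\rho_t(x)=b_t(x)u_t(x)$. Then
$$b_{t-1}(x)P_t(x,y)u_t(y)=\big(\rho_{t-1}(x)+d_tb_{t-1}(x)\big)\tilde P_t(x,y).\tag{5}$$
Summing over $x$ gives $\rho_t=\rho_{t-1}\tilde P_t+\iota_t$, where $\iota_t$ is a measure on $Y_t$ of mass $d_t$. With $\iota_0=\rho_0$, the total mass of all the $\iota_t$ is $\mu-\min v_T\le\mu$.

On $Y_t$, put $\psi_t=\min\{1,\ln(1/u_t)/4L\}$. We have $\tilde P_t(1/u_t)\le1/u_{t-1}$ on $Y_{t-1}$, and $\psi_t$ is a concave nondecreasing function of $1/u_t$. By Jensen's inequality, $\psi$ is superharmonic for $\tilde P$. Applying the definition of $U_{k-1}$ to the chain started from each $\iota_i$, and adding, gives
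$$\sum_{t,x,y}\rho_{t-1}(x)\tilde P_t(x,y)\,|\psi_t(y)-\psi_{t-1}(x)|\le U_{k-1}\mu.\tag{6}$$

For $x\in Y_{t-1}$ and $y\in Y_t$,
$$\Big(1-\frac{u_{t-1}(x)}{u_t(y)}\Big)^+\le4L\,|\psi_t(y)-\psi_{t-1}(x)|+\frac{e\tau^4}{u_t(y)}.\tag{7}$$
To check this, assume $u_t(y)>u_{t-1}(x)$. If $u_t(y)\le e^{1-4L}$, the last term is at least $1$. Otherwise the first term on the right is at least $\min\{1,\ln(u_t(y)/u_{t-1}(x))\}$, which bounds the left side.

Now $W$ is the sum over $t$, $x$, and $y\in Y_t$ of (5) multiplied by the left side of (7). The terms containing $d_t$ contribute at most $\sum_td_t\le\mu$. For the others, use (6), (7), and $\rho_{t-1}(x)\tilde P_t(x,y)/u_t(y)\le b_{t-1}(x)P_t(x,y)$. This gives
$$W\le\mu+4LU_{k-1}\mu+e\tau^4T.$$
Since $T\le1/\tau$ and $2e\tau\le1$, inequality (4) follows.

Next let $v$ be superharmonic. Put $g_T=v_T$ and $g_i=v_i-P_{i+1}v_{i+1}$ for $i<T$. Then
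$$v_t=\sum_{i\ge t}P_{t+1}\cdots P_i\,g_i.$$
The $i$th summand takes values in $[0,1]$ and is harmonic up to time $i$, after which it is dropped. Its mean is $\mu_i=Eg_i(\xi_i)$, and $\sum_i\mu_i\le1$. Apply (4) to each summand with $i\ge1$, and add $\mu_i$ for each drop. We obtain
$$U_k\le3+8LU_{k-1}+T\tau^2\le4+8LU_{k-1}.$$
By induction $U_k\le(12L)^{k-1}$, and (4) with $k=s$ proves the lemma. $\square$

For a nonnegative row vector $b$ of total mass $|b|$, a stochastic matrix $M$, and $v\in[0,1]^s$, define the *spread*
$$\mathrm{spr}(b,M,v)=\sum_{x,y,y'}b(x)M(x,y)M(x,y')\,|v(y)-v(y')|.$$

**Lemma 3:** *Let $M$ be a convex combination of rounded matrices from one class in a pruning step. For every such $b$ and $v$, some survivor $M'$ of that class satisfies*
$$b(M'-M)v\le4\eta\,\mathrm{spr}(b,M,v)+2s\tau|b|.$$

**Proof:** We may assume $|b|=1$. Rounding $u\in[0,1]$ down into $\mathbb G$ loses at most $\eta u+\tau$. Round the entries of $b$ down to get $\tilde b$. Subtract $\min v$ from $v$ and round its consecutive sorted gaps down to get $\tilde v$. Let $M'$ be the survivor for the test $(\tilde b,\tilde v)$, so that $\tilde b(M'-M)\tilde v\le0$.

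Write $\Delta=v(y)-v(y')$ and $\tilde\Delta=\tilde v(y)-\tilde v(y')$. Then $|\tilde\Delta|\le|\Delta|$ and $|\Delta-\tilde\Delta|\le\eta|\Delta|+s\tau$, so
$$|b(x)\Delta-\tilde b(x)\tilde\Delta|\le2\eta\,b(x)|\Delta|+s\tau\,b(x)+\tau.$$
Because both matrices are stochastic,
$$b(M'-M)v=\sum_{x,y,y'}M'(x,y)M(x,y')\,b(x)\Delta,$$
and the same identity holds with tildes. Subtract the two identities. The lemma follows because $M'\le2M$ entrywise, by the definition of a class. $\square$

To follow a plan through the algorithm, unfold its derivation into a tree, with a separate node for each occurrence of a subexpression. The *slots* of a pruning step are the nodes that correspond to that step. We treat them as leaves and allow any stochastic matrices in them.

Such a tree can be executed. A product runs its factors in order, a node $D_jT+(\mathrm{Id}-D_j)T'$ chooses $T$ with probability $D_j(x,x)$ in state $x$, and a leaf applies its matrix. An execution enters each slot at most once, and enters at most
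$$N=(m+1)\ell^2$$
slots of any one step.

For slot $i$, let $b_i(x)$ be the probability of entering it in state $x$, and let $v_i(y)$ be the expected loss on leaving it in state $y$. The loss $F$ is affine in each slot matrix $M_i$, with linear part $b_iM_iv_i$. Also $\sum_i|b_i|\le N$.

**Lemma 4:** *For any one pruning step, and any stochastic matrices in its slots and in the other leaves,*
$$\sum_i\mathrm{spr}(b_i,M_i,v_i)\le2(m+1)B^2(F+\tau).$$

**Proof:** The spread compares two conditionally independent exits from a slot. By the triangle inequality,
$$\mathrm{spr}(b_i,M_i,v_i)\le2E\big[\mathbf 1[\text{slot $i$ is entered}]\;|v_i(y)-a|\big],\tag{8}$$
where $y$ is the exit state and $a$ is any quantity determined by the execution up to entry.

In stage 3 the slots form a single product. Take $a$ to be the conditional expected loss at entry. Then (8) and Lemma 2 bound the sum by $2(BF+\tau^2)$.

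For the other stages, let $a_t$ be the conditional expected loss after round $t$. Rounds share no readings, so the states at the ends of rounds form a Markov chain, and $a_t$ is a harmonic function of this chain. Lemma 2 gives
$$Z:=E\sum_t|a_t-a_{t-1}|\le BF+\tau^2.$$

In stage 2, an execution enters at most one slot in each round, and that slot extends to the end of the round. Taking $a=a_{t-1}$ in round $t$ bounds the sum by $2Z$.

In stage 1, each segment is a product of at most $\ell$ slots. Fix a segment of round $t$, and condition on the execution up to its entry. Let $w(y)$ be the expected loss on leaving the segment in state $y$. Apply Lemma 2 with the terminal functions $(w-a_{t-1})^+$ and $(w-a_{t-1})^-$. The conditional expected loss then has variation along the segment at most
$$B\,E|w(y)-a_{t-1}|+2\tau^2\le B\,E|a_t-a_{t-1}|+2\tau^2.$$
The expectations here are conditional, and the second inequality is Jensen's.

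An execution enters at most $m+1$ segments per round. Using (8), with $a$ the conditional expected loss at entry to each slot, the sum of spreads is at most $2(m+1)(BZ+2\ell\tau^2)$. Since $3\ell\tau\le1$, all three bounds imply the claim. $\square$

Put $\kappa=8\eta(m+1)B^2$.

**Lemma 5:** *Suppose the slots of a pruning step contain members of its input set, and the loss is $F$. They can be replaced by survivors so that the new loss $F'$ satisfies*
$$F'+\tau\le e^{\kappa L}(F+\tau+4sLN\tau).$$

**Proof:** First round the slot matrices. Coupling the two executions shows that the loss rises by at most $sN\tau$.

Take a large integer $k$ and put $\lambda=L/k$. Repeat the following update $k$ times. Compute $b_i,v_i$ for the current matrices, choose $M_i'$ by Lemma 3, and simultaneously replace every $M_i$ by $(1-\lambda)M_i+\lambda M_i'$. Each slot stays in the convex hull of its original class, so Lemma 3 continues to apply.

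The loss is a polynomial on a compact set. By Lemmas 3 and 4, an update from current loss $F_0$ increases it by at most
$$\lambda\sum_ib_i(M_i'-M_i)v_i+O(\lambda^2)\le\lambda\big(\kappa(F_0+\tau)+2sN\tau\big)+O(\lambda^2).$$
The implied constant depends on the tree but not on $k$. After $k$ updates, the loss plus $\tau$ is therefore at most
$$e^{\kappa L}\big(F+\tau+sN\tau+2sLN\tau+O(1/k)\big).$$

The initial matrix in each slot now has weight $(1-\lambda)^k\le e^{-L}\le\tau$. Remove this weight and renormalize. By coupling, this costs at most $N\tau$, and it leaves a convex combination of survivors in every slot. The loss is affine in each slot separately, so the slots can be replaced one at a time by single survivors without increasing it. There are only finitely many ways to fill the slots with survivors, so letting $k\to\infty$ proves the lemma. $\square$

**Proof of Theorem 1:** Start with the derivation of the plan in Lemma 1, and let $F^*$ be its loss. Apply Lemma 5 to the pruning steps in the order in which the algorithm performs them. When a step is reached, the subexpressions of its slots have already been replaced by survivors, so the slots contain members of its input set.

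At the end we have a member of $\mathcal P_h$. By (3), the least loss $\hat F$ in $\mathcal P_h$ satisfies
$$\hat F\le e^{\varepsilon/8}(F^*+5sLNQ\tau).$$
The stored matrices were rounded. An execution meets at most $NQ$ roundings, so the true loss of the returned plan is at most $\hat F+sNQ\tau$. By (1), its cost is at most
$$\hat V:=G(\hat F+sNQ\tau)/(1-\varepsilon/8).$$

Since $GsNQ/\delta=2^{O(\Lambda)}$, a large enough $C'$ gives $6GsLNQ\tau\le\delta/4$. Lemma 1 and (1) now yield
$$\hat V\le\frac{e^{\varepsilon/8}}{1-\varepsilon/8}\Big((1+\varepsilon/4)V+\delta/2\Big)\le(1+\varepsilon)V+\delta.$$

For the running time, $L=O(\Lambda)$ and $1/\eta\le\Lambda^{O(S)}(R\nu/\varepsilon)^{O(1)}$. Hence (2) is at most $\Lambda^{O(S^2)}(R\nu/\varepsilon)^{O(S)}$. Each of the $Q$ steps takes time polynomial in this number and in $|I|$, because stored entries have $O(L)$ bits. $\square$

**Proof of Theorem 2:** Since $c=H$, it suffices to consider fixed action sequences. We treat $k$ as a large constant and let $n$ grow.

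*(a)* Suppose the formula has no solution. Every register operation is a nondecreasing map of $z$. A bracketed word applies one of two nondecreasing maps, sending $0$ to $+1$ or to $-1$, and the first dominates the second. The first is no more likely under $\beta=1$ than under $\beta=0$. We can therefore couple the two cases so that the register is never larger under $\beta=1$. Every sequence then reaches the goal with probability at most $1/2$, and $V\ge H/2$.

Now suppose there is a solution. For a given $\beta$, call an action sequence a *coin* of depth $e$ and bias $q$ if it fixes every $z$ with $1\le|z|\le d-e$, and sends $0$ to $+1$ with probability $q$ and to $-1$ otherwise. The bracketed solution is a coin of depth zero. Its bias is $1/2-\omega$ under $\beta=0$ and $1/2$ under $\beta=1$. If $u$ is a coin of depth $e<d$ and bias $q$, then
$$\uparrow u\,(\oplus\,u)^{t-1}\downarrow\qquad\text{and}\qquad\uparrow u\,(\ominus\,u)^{f-1}\downarrow$$
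are coins of depth $e+1$, with biases $q^t$ and $1-(1-q)^f$. Applying the first construction and then the second changes the bias to
$$\Phi(q)=1-(1-q^t)^f.$$

Put $t=\lceil200\,\omega^{-1/k}\rceil$. Suppose the two biases are $q_0\in[1/5,1/2]$ and at least $q_0(1+\rho)$, where $\rho\le1/2t$. Choose $f=\lfloor q_0^{-t}/2\rfloor$. Then $fq_0^t\in[1/4,1/2]$, so $\Phi(q_0)\in[1/5,1/2]$. For $q\in[q_0,q_0(1+\rho)]$,
$$\Phi'(q)\ge ftq_0^{t-1}(1-fq^t)\ge\frac t{4q_0}\Big(1-\frac{\sqrt e}2\Big)\ge\frac t{24q_0}.$$
As $\Phi$ is increasing, the ratio of the new biases is at least $1+t\rho/12$.

Start with $\rho=(12/t)^k/24\le\omega$. After $k$ applications the ratio is at least $25/24$. Apply $\Phi$ once more, with $f=\lceil(49q_0/48)^{-t}\rceil$. The biases become at most $2(48/49)^t\le1/16$ and at least $1-\exp(-(50/49)^t)\ge15/16$. The total depth is $d$.

Each application multiplies the length by at most $9t5^t$. With the initial action and *stop*, the sequence has length at most
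$$T=2+(k+2)(9t5^t)^{k+1}.$$
Choose $H=16T$. Then $V\le T+H/16=H/8$.

An approximation with $\varepsilon=\delta=1/2$ distinguishes the two cases. The instance can be built in time $2^{O(n/k)}$, and
$$|I|=2^{O(n/k)},\qquad\log H=O(kt)=2^{O(n/k^2)},\qquad S=\Theta(k).$$
An algorithm as in (a) would thus decide the formula in time $O(2^{\alpha_kn})$, where $\alpha_k\to0$ as $k\to\infty$. This contradicts ETH.

*(b)* Use the tester without the register or hidden bit. The first action starts it, and *stop* leads to the goal if it accepts and to the trap otherwise. Put $H=4(k+2)/\omega$. If there is a solution, then $V\le H/2+k+2=H(1/2+\omega/4)$. If there is none, then $V\ge H(1/2+\omega)$.

The choice $\varepsilon=\omega/4$, $\delta=1/2$ distinguishes the two cases. Here $|I|$ and $1/\varepsilon$ are $2^{O(n/k)}$, while $\log(H/\varepsilon)=O(n)$. An algorithm as in (b) would again decide the formula in time $O(2^{\alpha_kn})$ with $\alpha_k\to0$. $\square$
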